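# Short Proofs of the Copositive $l_2$ Induced Norm Bounds for Stable Discrete-Time LTI Systems with Nonnegative Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit a theorem of Ebihara, Waki, Magron, Mai, Peaucelle, and Tarbouriech: a strict linear matrix inequality with a copositive multiplier bounds the $l_2$ induced norm of a stable discrete-time linear system over nonnegative inputs. We prove it by one summation over the whole time axis, in which the Lyapunov matrix cancels. The proof uses no perturbation, no truncation, and no sign condition on that matrix. The same identity, summed over finitely many blocks, shows that the bounds obtained by system lifting do not increase when the lifting order is replaced by a multiple. This replaces two lemmas and an argument with slack variables. We also shorten the proof of the associated small gain theorem for recurrent neural networks with a stable linear part and rectified linear units. An example shows that the lifted bounds need not converge to the norm.

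## I. Introduction

Small gain arguments reduce the stability of a feedback loop to estimates of $l_2$ induced norms [1]. For linear time-invariant (LTI) systems, the KYP lemma expresses such estimates as linear matrix inequalities (LMIs) [2]. When the loop is closed by rectified linear units (ReLUs), as in many recurrent neural networks (RNNs), the signal fed back to the linear part is nonnegative. Only the gain over nonnegative inputs then matters.

Ebihara et al. [3] introduced this "positive" $l_2$ induced norm and proved three theorems for stable systems. Theorem 1 bounds the norm by an LMI with a copositive multiplier. Theorem 2 compares the bounds obtained by lifting of orders $N$ and $pN$. Theorem 3 is a small gain theorem for RNNs with ReLUs. Later work treats larger classes of multipliers [4], continuous-time systems [5], and lifted or dynamic constraints for ReLUs [6], [7].

We regard Theorem 1 as the main theorem of [3]. However, Theorem 2 has the longest proof, and [4, Remark 5] singles out the scaled form of Theorem 3. We therefore prove all three and keep their numbering. The proofs known to us proceed as follows.

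- (i) For Theorem 1, the LMI is perturbed and summed over a finite horizon. A terminal term is discarded by using the sign of the Lyapunov matrix, and the horizon is sent to infinity. The related results [6, Theorem 1] and [7, Lemma 1] are proved in the same way.
- (ii) For Theorem 2, two LMIs are enlarged with the slack variables of [8] and joined by a congruence. The slack variables are then eliminated. A second lemma identifies the outcome with a lifted system, and the construction is iterated.
- (iii) For Theorem 3, two signals in the loop are estimated, and a separate lemma on block norms combines the estimates.

To shorten (i) and (ii), we keep the quadratic form of the LMI as an identity until the last step. Over the whole time axis the Lyapunov terms cancel, which gives Theorem 1. Over adjacent intervals the identities add, which gives Theorem 2. For (iii), we write the loop as a fixed point equation in one signal. No result of [3] is used, and neither is the KYP lemma. The proofs in (i) and (iii) are already elementary, so our gain there is the removal of steps from the same underlying argument. The reduction is largest in (ii), where the matrix constructions disappear.

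The ingredients are classical. Adding energy balances over adjacent intervals is the basis of Willems' dissipativity theory [9]. The cancellation of the Lyapunov terms is the time-domain form of the easy direction of the KYP lemma. It also underlies the covariance approach to the $H_\infty$ norm in [10] and [11, Eq. (8)]. The loop estimate is the small gain argument of Zames [12], restricted to nonnegative signals as in [3].

Our notation is as follows. We write $\mathbb N=\{1,2,\dots\}$, and $\mathbb S_n$ is the set of real symmetric $n\times n$ matrices. For $M\in\mathbb S_n$, the largest eigenvalue is $\lambda_{\max}(M)$, and $M\prec0$ means $\lambda_{\max}(M)<0$. The set $\mathbb D^m_{++}$ consists of the $m\times m$ diagonal matrices with positive diagonal entries. Vector inequalities are entrywise, $|\cdot|_2$ is the Euclidean norm, and $\mathrm{col}(\cdot)$ stacks its arguments.

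Signals are indexed by $k=0,1,\dots$, and a matrix acts on a signal at each time instant. The space $l_2$ has inner product $\langle u,v\rangle=\sum_k u(k)^Tv(k)$ and norm $\|\cdot\|_2$. Its nonnegative elements form $l_{2+}$. The truncation $w_\tau$ equals $w$ for $k\le\tau$ and vanishes afterwards. For a linear operator $H$ on $l_2$, we put
$$
\|H\|_2:=\sup_{w\in l_2,\ \|w\|_2=1}\|Hw\|_2,\qquad
\|H\|_{2+}:=\sup_{w\in l_{2+},\ \|w\|_2=1}\|Hw\|_2. \tag{1}
$$

## II. Cones for Copositive Programming

We need three cones. See [13] for a survey.

**Definition 1.** A matrix $Q\in\mathbb S_m$ belongs to

1. $\mathcal{PSD}_m$ if $v^TQv\ge0$ for all $v\in\mathbb R^m$;
2. $\mathcal{COP}_m$, the copositive cone, if $v^TQv\ge0$ for all $v\ge0$;
3. $\mathcal{NN}_m$ if all its entries are nonnegative.

The sum $\mathcal{PSD}_m+\mathcal{NN}_m$ is contained in $\mathcal{COP}_m$ and can be handled by semidefinite programming. For $I_p\otimes Q=\mathrm{diag}(Q,\dots,Q)$, the definitions give
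$$
\begin{aligned}
Q\in\mathcal{COP}_m&\ \Rightarrow\ I_p\otimes Q\in\mathcal{COP}_{pm},\\
Q\in\mathcal{PSD}_m+\mathcal{NN}_m&\ \Rightarrow\ I_p\otimes Q\in\mathcal{PSD}_{pm}+\mathcal{NN}_{pm}.
\end{aligned} \tag{2}
$$

## III. $l_2$ Induced Norm Bounds for Nonnegative Inputs

### A. Problem Setting

The object of study is the map $G:w\mapsto z$ defined by
$$
x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+Dw(k) \tag{3}
$$
with $x(0)=0$. Here $x(k)\in\mathbb R^n$, $w(k)\in\mathbb R^{n_w}$, and $z(k)\in\mathbb R^{n_z}$. As in [3], $G$ is stable throughout, meaning that $A$ has spectral radius less than one. The sequence $A^kB$ is then absolutely summable, so $w\in l_2$ implies $x,z\in l_2$.

For $P\in\mathbb S_n$, $Q\in\mathbb S_{n_w}$, and $\gamma>0$, let
$$
L:=\begin{bmatrix}-P&0\\0&-\gamma^2I+Q\end{bmatrix}
+\begin{bmatrix}A&B\\C&D\end{bmatrix}^T
\begin{bmatrix}P&0\\0&I\end{bmatrix}
\begin{bmatrix}A&B\\C&D\end{bmatrix}. \tag{4}
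$$
Put $\xi:=\mathrm{col}(x,w)$. Along any solution of (3), this definition reads
$$
\begin{aligned}
\xi(k)^TL\,\xi(k)={}&x(k+1)^TPx(k+1)-x(k)^TPx(k)\\
&+|z(k)|_2^2-\gamma^2|w(k)|_2^2+w(k)^TQw(k).
\end{aligned} \tag{5}
$$

### B. Main Theorem

The following statement contains [3, Theorem 1], which assumes $P\in\mathcal{PSD}_n$ and concludes $\|G\|_{2+}<\gamma$.

**Theorem 1.** *Let $G$ in (3) be stable and let $\gamma>0$. If $L\prec0$ for some $P\in\mathbb S_n$ and $Q\in\mathcal{COP}_{n_w}$, then*
$$
\|G\|_{2+}^2\le\gamma^2+\lambda_{\max}(L)<\gamma^2.
$$

**Proof of Theorem 1.** Take $w\in l_{2+}$ with $\|w\|_2=1$. Since $x,z\in l_2$, we may sum (5) over all $k\ge0$. The two sums containing $P$ cancel because $x(0)=0$. Hence
$$
\|z\|_2^2-\gamma^2=\langle\xi,L\xi\rangle-\langle w,Qw\rangle
\le\lambda_{\max}(L)\,\|\xi\|_2^2\le\lambda_{\max}(L). \tag{6}
$$
The first inequality uses the copositivity of $Q$. The second uses $\lambda_{\max}(L)<0$ and $\|\xi\|_2\ge\|w\|_2=1$. ∎

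**Remark 1.** The proof uses $x\in l_2$ where [3] uses the sign of $P$. Allowing any symmetric $P$ adds no feasible points here, because $L\prec0$ gives $A^TPA-P\prec0$, which forces $P$ to be positive definite.

The difference matters more in the continuous-time extension [5, Theorem 1]. There the Lyapunov matrix $P_a$ can be indefinite, and two lemmas serve to show that the terminal term is nonnegative. The augmented system in [5] is stable and starts at rest. Its state $x_a$ and the derivative $\dot x_a$ are therefore square integrable, so $x_a(t)\to0$ and $\int_0^\infty\frac{d}{dt}(x_a^TP_ax_a)\,dt=0$. Both lemmas can thus be omitted from that proof.

### C. Comparison of Upper Bounds under System Lifting

In this subsection, a *trajectory* is any solution of (3), with arbitrary $x(0)$ and with inputs of arbitrary sign. For an integer interval $J=[a,b)$, write
$$
w_J:=\mathrm{col}(w(a),\dots,w(b-1)),\qquad \xi_J:=\mathrm{col}(x(a),w_J),
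$$
and define $z_J$ like $w_J$. The lifted system $\hat G_N$ of order $N\in\mathbb N$ [14] performs $N$ steps of (3) at once. Its matrices are defined by requiring
$$
\begin{bmatrix}x(b)\\z_J\end{bmatrix}
=\begin{bmatrix}\hat A_N&\hat B_N\\\hat C_N&\hat D_N\end{bmatrix}
\begin{bmatrix}x(a)\\w_J\end{bmatrix}\qquad(b-a=N) \tag{7}
$$
along all trajectories. Explicitly, $\hat A_N=A^N$, $\hat B_N=[\,A^{N-1}B\ \cdots\ B\,]$, and $\hat C_N=\mathrm{col}(C,\dots,CA^{N-1})$. The $(i,j)$ block of $\hat D_N$ is $CA^{i-j-1}B$ for $i>j$, is $D$ for $i=j$, and is zero otherwise. (The lower left block is thus $CA^{N-2}B$ for $N\ge2$. The exponent $N-1$ in the arXiv version of [3] is a misprint.)

Let $L_N(P,Q,\gamma)$ be the matrix (4) formed from $\hat G_N$. The lifted bounds of [3] are
$$
\begin{aligned}
\overline\gamma_{N+}&:=\inf\{\gamma>0:\ L_N(P,Q,\gamma)\prec0,\ P\in\mathcal{PSD}_n,\ Q\in\mathcal{COP}_{Nn_w}\},\\
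\overline{\overline\gamma}_{N+}&:=\inf\{\gamma>0:\ L_N(P,Q,\gamma)\prec0,\ P\in\mathcal{PSD}_n,\ Q\in\mathcal{PSD}_{Nn_w}+\mathcal{NN}_{Nn_w}\}.
\end{aligned} \tag{8}
$$
The system $\hat G_N$ is stable, and stacking preserves norms and nonnegativity. Theorem 1 therefore gives
$$
\|G\|_{2+}=\|\hat G_N\|_{2+}\le\overline\gamma_{N+}\le\overline{\overline\gamma}_{N+}.
$$
We next recover [3, Theorem 2].

**Theorem 2.** *Let $N,p\in\mathbb N$. If $L_N(P,Q,\gamma)\prec0$, then $L_{pN}(P,I_p\otimes Q,\gamma)\prec0$. Consequently,*
$$
\overline\gamma_{pN+}\le\overline\gamma_{N+},\qquad
\overline{\overline\gamma}_{pN+}\le\overline{\overline\gamma}_{N+}.
$$

**Proof of Theorem 2.** Any nonzero vector $\eta\in\mathbb R^{n+pNn_w}$ equals $\xi_{[0,pN)}$ for some trajectory. Along this trajectory, put
$$
E(t):=x(t)^TPx(t)+\sum_{0\le k<t}\bigl(|z(k)|_2^2-\gamma^2|w(k)|_2^2\bigr).
$$
For any $J=[a,b)$ and any symmetric $R$ of matching size, identity (5) for the lifted system (7) is
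$$
\xi_J^TL_{b-a}(P,R,\gamma)\,\xi_J=E(b)-E(a)+w_J^TRw_J. \tag{9}
$$
With $J_i:=[iN,(i+1)N)$, it follows that
$$
\eta^TL_{pN}(P,I_p\otimes Q,\gamma)\,\eta
=\sum_{i=0}^{p-1}\xi_{J_i}^TL_N(P,Q,\gamma)\,\xi_{J_i}, \tag{10}
$$
since both sides equal $E(pN)-E(0)+\sum_i w_{J_i}^TQw_{J_i}$. Every entry of $\eta$ occurs in some $\xi_{J_i}$, so these vectors are not all zero. The right side of (10) is therefore negative, which proves the first claim. By (2), every $\gamma$ that is feasible in (8) at order $N$ is then feasible at order $pN$. ∎

### D. An Exactly Solvable Example

Identity (9) also lets us evaluate lifted bounds by hand. The next example, which is not used elsewhere, shows that the converse of Theorem 1 can fail at every lifting order.

**Proposition 1.** *Let $(A,B,C,D)=(0,1,-1,1)$, so that $z(k)=w(k)-w(k-1)$ with $w(-1)=0$. Then $\|G\|_{2+}=\sqrt2$, whereas $\overline\gamma_{N+}=\overline{\overline\gamma}_{N+}=\sqrt3$ for every $N\ge2$.*

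**Proof of Proposition 1.** For $w\in l_{2+}$ we have
$$
\|z\|_2^2=2\|w\|_2^2-2\sum_kw(k)w(k+1)\le2\|w\|_2^2,
$$
with equality for a unit pulse. Hence $\|G\|_{2+}=\sqrt2$.

Let $N\ge2$. By (9), the quadratic form of $L_N$ at an initial state $x_0$ and an input $\hat w=\mathrm{col}(w_0,\dots,w_{N-1})$ is
$$
P(w_{N-1}^2-x_0^2)+(w_0-x_0)^2+\sum_{k=1}^{N-1}(w_k-w_{k-1})^2-\gamma^2|\hat w|_2^2+\hat w^TQ\hat w. \tag{11}
$$
Suppose $L_N\prec0$ with $Q$ copositive. Evaluate (11) at $(x_0,\hat w)=(0,e_N)$ and at $(-1,e_1)$, where $e_j$ is the $j$-th unit vector. This gives $1+P<\gamma^2$ and $5-P<\gamma^2$, so $\gamma^2>3$.

Conversely, choose $P=2$ and $Q\in\mathcal{NN}_N$ with $\hat w^TQ\hat w=2\sum_{k=1}^{N-1}w_kw_{k-1}$. Then (11) becomes
$$
-(x_0+w_0)^2+w_0^2+w_{N-1}^2+(2-\gamma^2)|\hat w|_2^2,
$$
which is negative definite whenever $\gamma^2>3$. ∎

The remaining order is covered by Theorem 2, which gives $\overline\gamma_{1+}\ge\overline\gamma_{2+}=\sqrt3$.

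## IV. Application to RNNs with ReLUs

### A. Network Model and Stability

The network studied in [3] is
$$
\begin{aligned}
x(k+1)&=\Lambda x(k)+W_{\rm in}w(k)+v(k),\qquad x(0)=0,\\
z(k)&=W_{\rm out}x(k),\\
w(k)&=\Phi(z(k)+s(k)).
\end{aligned} \tag{12}
$$
Here $x(k)\in\mathbb R^n$ and $w(k),z(k)\in\mathbb R^m$. The matrix $\Lambda$ has spectral radius less than one, and $\Phi(\zeta)=\max(\zeta,0)$ entrywise. The recursion determines all signals from the external inputs $s$ and $v$. We have $z=G_0w+G_1v$, where $G_0$ and $G_1$ are the stable systems with matrices $(\Lambda,W_{\rm in},W_{\rm out},0)$ and $(\Lambda,I_n,W_{\rm out},0)$.

**Definition 2** [1]**.** A map $u\mapsto y$ between signals is *finite gain $l_2$ stable* if some constant $c$ satisfies $\|y_\tau\|_2\le c\|u_\tau\|_2$ for all $u$ and all $\tau\ge0$. For the RNN (12), the term refers to the map $(s,v)\mapsto(z,w)$.

Every stable system $H$ of the form (3) has this property, because causality gives $(Hu)_\tau=(Hu_\tau)_\tau$.

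### B. Small Gain Conditions with and without Scaling

The choice $\Delta=I$ below is [3, Theorem 3]. A general $\Delta$ gives the scaled condition of [3].

**Theorem 3.** *The RNN (12), with $\Lambda$ stable and $\Phi$ the ReLU, is finite gain $l_2$ stable if $g:=\|\Delta^{-1}G_0\Delta\|_{2+}<1$ for some $\Delta\in\mathbb D_{++}^m$.*

**Proof of Theorem 3.** Put $H:=\Delta^{-1}G_0\Delta$, $y:=\Delta^{-1}w$, and $u:=\Delta^{-1}(G_1v+s)$. Since $\Phi$ commutes with $\Delta^{-1}$, the loop reads $y=\Phi(Hy+u)$. In particular, $y_\tau\in l_{2+}$. Causality and $|\Phi(\zeta)|_2\le|\zeta|_2$ give
$$
\|y_\tau\|_2\le\|Hy_\tau\|_2+\|u_\tau\|_2\le g\|y_\tau\|_2+\|u_\tau\|_2, \tag{13}
$$
so $\|y_\tau\|_2\le(1-g)^{-1}\|u_\tau\|_2$. The maps $(s,v)\mapsto u$ and $(y,v)\mapsto(z,w)=(G_0\Delta y+G_1v,\ \Delta y)$ are stable LTI systems, so they too have finite gain. Composing the three bounds proves the claim. ∎

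**Remark 2.** The shorter proof does not worsen the constant. Let $\Delta=I$ and $\gamma_1:=\|G_1\|_2$. From (13) and $\|z_\tau\|_2\le g\|w_\tau\|_2+\gamma_1\|v_\tau\|_2$, both $\|w_\tau\|_2$ and $\|z_\tau\|_2$ are at most $(1-g)^{-1}(\|s_\tau\|_2+\gamma_1\|v_\tau\|_2)$. By the Cauchy–Schwarz inequality, the gain is at most $\sqrt{2(1+\gamma_1^2)}/(1-g)$. The constant in [3] is $\sqrt2$ times the spectral norm of a matrix that has $(1-g)^{-1}[\,1\ \ \gamma_1\,]$ as a row, so it is no smaller.

The stability test of [3] follows. Suppose that $P\in\mathcal{PSD}_n$, $S\in\mathbb D_{++}^m$, and $Q\in\mathcal{COP}_m$ satisfy
$$
\begin{bmatrix}-P&0\\0&-S+Q\end{bmatrix}
+\begin{bmatrix}\Lambda&W_{\rm in}\\W_{\rm out}&0\end{bmatrix}^T
\begin{bmatrix}P&0\\0&S\end{bmatrix}
\begin{bmatrix}\Lambda&W_{\rm in}\\W_{\rm out}&0\end{bmatrix}\prec0. \tag{14}
$$
Let $\Delta:=S^{-1/2}$. A congruence with $\mathrm{diag}(I,\Delta)$ turns (14) into $L\prec0$ for the system $\Delta^{-1}G_0\Delta$, with $\gamma=1$ and the copositive multiplier $\Delta Q\Delta$. By Theorems 1 and 3, the RNN is finite gain $l_2$ stable.

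## V. Conclusion and Future Works

We have proved the three theorems of [3] under their original hypotheses and without their three auxiliary lemmas. The proofs reduce to the estimate (6), the identity (10), and the inequality (13).

Proposition 1 leaves a question that we have not settled. It shows that $\inf_N\overline\gamma_{N+}$ can exceed $\|G\|_{2+}$ even when the full copositive cone is used. Better approximations of that cone therefore cannot always close the gap. It would be useful to characterize the systems for which the lifted bounds do converge to the norm.
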